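# THE PRICE OF A FIXED SKETCH IN QUALITY-BLIND DETECTION OF SETTLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LoopStop decides when an agentic AI loop has settled from a sketch of its artifact, and the dimension and seed of that sketch are fixed before the loop starts. We determine what such a sketch costs any detector. In our model, a loop that must keep running makes independent and identically distributed (i.i.d.) edits with squared signal-to-noise ratio at least $r$. A settled loop makes independent symmetric edits. The false-stop rate $\alpha$ includes the draw of the sketch, and it tends to zero with $r$ fixed. For linear sketches of fixed dimension that send each part of the artifact to at most $s$ coordinates, the optimal worst-case delay is $\Theta(\alpha^{-2/(s+2)})$. For signed feature hashing, which LoopStop uses, it is $\Theta(1/\alpha)$. When the dimension $m$ tends to infinity, at any speed, the optimal delay over all linear sketches is

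$$(1+o(1))\max\Big\{\frac er\,\alpha^{-2/(m+2)},\ \frac{2\log(1/\alpha)}{\log(1+r)}\Big\}.$$

Sketching therefore becomes asymptotically free at a sharp threshold of $2\log(1/\alpha)/\log\log(1/\alpha)$ dimensions, below what a Johnson–Lindenstrauss guarantee needs.

## 1 INTRODUCTION

An agentic loop revises an artifact round after round, usually with no access to its true quality. Wang & Woisetschläger (2026) propose to stop the loop once its edits no longer share a direction. Their algorithm, LoopStop, hashes each edit into $m$ coordinates and accumulates evidence from the coherence of the hashed edits. Their Theorem 3(i) gives a false-stop probability that decays exponentially in the tolerated delay.

The hypothesis of that theorem concerns the edits *after* they are sketched. A loop can have a strong direction that its sketch hides, and a sketch that is drawn once hides it in every round. The hypothesis excludes this event, but a user of the algorithm is exposed to it. This leads to the following question.

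> *When the draw of the sketch is counted, how quickly can any detector stop a settled loop, and how large must the sketch be before it costs nothing?*

A lower bound must cover every distribution of linear sketches. A matching detector must cope with an unknown covariance and with edits that have only two moments. Our contributions, all in the model of Section 2, are as follows.

**A fixed sketch forces a polynomial delay (Theorem 1).** At a fixed dimension, no detector has false stops that are exponentially rare in its delay. The optimal exponent is set by the number of coordinates that each part touches. Further coordinates buy at most a constant factor.

**The exact delay and the critical dimension (Theorem 2, Corollary 3).** For every growing dimension, we find the optimal delay together with its leading constant. This locates the dimension at which the sketch becomes as useful as the artifact.

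**An optimal detector (Algorithm 1, Theorems 4 and 5).** We show that after whitening, a Gaussian sketch loses none of the signal-to-noise ratio, except with probability at most $(e/m)^{m/2}$. We then build a detector that attains the lower bound under heavy tails.

**Related work.** The closest works are Cao et al. (2015) and Atia (2014), which analyze particular change detectors on linear sketches, and Lopes et al. (2011), which applies Hotelling's test after a Gaussian projection. They treat parametric models under a given or a typical projection. Our bounds range over all sketches and detectors, and they are governed by the rare projections that hide the mean. Appendix A continues the comparison and credits the tools that we borrow.

## 2 WHAT A DETECTOR CAN ACHIEVE FROM A FIXED SKETCH

The parts of an artifact have *names* $\omega=1,2,\dots$. The *edit* $a_t$ of round $t\ge1$ is the finitely supported real vector of changes to their quantities. A rejected round has $a_t=0$. Let $\mathbf e_\omega$ denote the unit vector of a name.

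**Assumption 1** (the observations)**.** *A sketch is a random linear map $S$ from edits to $\mathbb R^m$, drawn once and independently of the loop. A detector is a possibly randomized stopping time $N\ge1$ that sees $S$, the updates $u_t=Sa_t$, and the evaluator's decisions.*

A sketch is *$s$-sparse* if every column $S\mathbf e_\omega$ has at most $s$ non-zero entries. In *signed feature hashing* (Weinberger et al., 2009), every column is a signed coordinate vector. This is exactly LoopStop's update on numerical artifacts. We do not model the rescaling and the moved-block term that it adds for text and structured data.

**Assumption 2** (the loops)**.** *Fix $r>0$. A loop is* drifting *if its edits are i.i.d. on a finite set of names, with mean $\mu\ne0$ and $\mathbb E\|a_t-\mu\|^2\le\|\mu\|^2/r$. A loop* settles after round $\nu\ge0$ *if its first $\nu$ rounds are arbitrary and fixed, and its later edits are independent, each distributed as its own negative.*

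The ratio $r$ is the one in Theorem 2 of Wang & Woisetschläger, taken before sketching. A detector has *false-stop rate* $\alpha$ if

$$\mathbb P(N\le t)\le\alpha t\qquad\text{for every } t\ge1 \text{ and every drifting loop.}$$

Its *delay* is the supremum of $\mathbb E(N-\nu)^+$ over all $\nu$ and all loops that settle after round $\nu$. Both quantities average over the sketch.

Let $D_{m,s}(\alpha)$ be the infimum of the delay over $s$-sparse sketches of dimension $m$ and detectors with rate $\alpha$. Let $D_m=D_{m,m}$, and let $D_\infty$ be the infimum for detectors that see the edits themselves. We write $L=\log(1/\alpha)$. All asymptotic statements are for $\alpha\to0$ with $r$ fixed.

Symmetry in Assumption 2 cannot be weakened to a zero mean, for the reason found by Bahadur & Savage (1956). An edit equal to $\mathbf e_1$ with probability $1-\eta$ and to $-(1-\eta)\mathbf e_1/\eta$ otherwise has mean zero. As $\eta\to0$ it imitates a drifting loop for arbitrarily long, which would force a delay of order $1/\alpha$.

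**Theorem 1** (a fixed sketch forces a polynomial delay)**.** *Under Assumptions 1 and 2, the following hold.*

*(i) For fixed $1\le s\le m$, $D_{m,s}(\alpha)=\Theta(\alpha^{-2/(s+2)})$, with constants that depend on $m$, $s$ and $r$.*

*(ii) Under signed feature hashing, every detector with false-stop rate $\alpha$ has delay at least $1/(8m\alpha)$.*

A detector that ignores the loop and stops with probability $\alpha$ in each round has delay $1/\alpha$. By part (ii), no replacement for the coherence or the cumulative sum of LoopStop can beat it by more than a factor of $8m$. By part (i), a sketch that still touches one coordinate per name, but with real weights, lowers the order to $\alpha^{-2/3}$ and no further.

**Theorem 2** (the optimal delay at a growing dimension)**.** *Under Assumptions 1 and 2, if $m=m(\alpha)\to\infty$, then*

$$D_m(\alpha)=(1+o(1))\max\Big\{\frac er\,\alpha^{-2/(m+2)},\ \frac{2L}{\log(1+r)}\Big\}.\tag{1}$$

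Intuitively, a drifting loop can look settled for $n$ rounds in two ways. Its edits can cancel by chance, which has probability about $(1+r)^{-n/2}$ and gives a term of the classical logarithmic form. Alternatively, the sketch can shrink the mean edit below what $n$ rounds resolve, which has probability about $(e/(nr))^{m/2}$. That second event is the price of the sketch.

**Corollary 3** (the critical dimension)**.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,2)$. If $m\ge(2+\varepsilon)L/\log L$, then $D_m(\alpha)=(1+o(1))D_\infty(\alpha)=\Theta(L)$. If $m\le(2-\varepsilon)L/\log L$, then $D_m(\alpha)\ge L^{1+\varepsilon/2}$ for all small $\alpha$.*

For comparison, a linear sketch needs $\Omega(L)$ dimensions to preserve the norm of each vector to a small constant relative error with probability $1-\alpha$ (Kane et al., 2011; Jayram & Woodruff, 2013). Appendix B contains all proofs.

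## 3 AN OPTIMAL DETECTOR

### 3.1 The Ratio That Survives the Sketch

The *Gaussian sketch* has independent $\mathcal N(0,1)$ entries. For a random vector $y\in\mathbb R^m$, its *whitened ratio* is

$$\sup_{w\in\mathbb R^m}\frac{(\mathbb E\langle w,y\rangle)^2}{\operatorname{Var}\langle w,y\rangle},$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Let $\rho(S)$ be the whitened ratio of $u_1$ given $S$. Since $\Gamma(x+1)\ge(x/e)^x$,

$$c_m:=\frac1{2^{m/2}\,\Gamma(m/2+1)}\le\Big(\frac em\Big)^{m/2}.$$

**Theorem 4** (a Gaussian sketch rarely loses any of the ratio)**.** *For the Gaussian sketch, every drifting loop, every $m\ge1$ and every $x\in(0,1]$,*

$$\mathbb P\big(\rho(S)<xr\big)\le c_m\,x^{m/2}.$$

This holds because a loss confines one standard Gaussian vector to an independent ellipsoid of small volume. The bound is tight within a factor of $\sqrt e$. Indeed, for isotropic noise on $d\to\infty$ names, $\rho(S)/r$ tends in law to $\chi^2_m$, and $\mathbb P(\chi^2_m<x)\ge e^{-x/2}c_mx^{m/2}$.

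At $m=16$, the probability of any loss is below $10^{-7}$. Signed feature hashing at LoopStop's $m=256$ erases the edit $\mathbf e_1-\mathbf e_2$ entirely with probability $1/512$.

### 3.2 The Rule That Stops the Loop

Vectors $y_1,\dots,y_k\in\mathbb R^m$ are *$h$-balanced* if for every $w\in\mathbb R^m$ and $x\ge0$,

$$\big|\#\{i:\langle w,y_i\rangle>x\}-\#\{i:\langle w,y_i\rangle<-x\}\big|\le h .$$

> **Algorithm 1:** Stopping from a Gaussian sketch.
>
> **given:** $\varepsilon,\delta\in(0,1)$ and integers $B,b$. Set $k=Bm$ and $n=kb$.
>
> At each round $t\ge n$ that is a multiple of $\lceil\varepsilon n\rceil$, cut the last $n$ updates into $k$ blocks of length $b$, with means $y_1,\dots,y_k$. **Stop** if all three checks pass.
>
> (a) The $n$ updates are $\varepsilon n$-balanced.
>
> (b) The block means are $k/4$-balanced.
>
> (c) For every set $I$ of at least $k-\delta m$ blocks and every $w\in\mathbb R^m$,
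> $$\Big(\sum_{i\in I}\langle w,y_i\rangle\Big)^2\le(1+\varepsilon)\,m\sum_{i\in I}\langle w,y_i\rangle^2 .$$

Check (c) bounds the coherence of the block means along every direction, after the removal of any $\delta m$ or fewer blocks.

**Theorem 5** (the false-stop rate and the delay of Algorithm 1)**.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1/4)$ and let $\vartheta=(1+\varepsilon)/\big((1-\varepsilon)^2(1-2\varepsilon)\big)$. There are $B,\delta,m_0,b_0$, depending only on $\varepsilon$ and $r$, such that for all $m\ge m_0$ and $b\ge b_0$, Algorithm 1 has delay at most $(n+\lceil\varepsilon n\rceil)/(1-\varepsilon)$ and false-stop rate*

$$\frac1{\varepsilon n}\Big[(6+6r)^{\varepsilon n}(1+r)^{-n/2}+3\Big(\frac{\vartheta e}{nr}\Big)^{m/2}\Big].\tag{2}$$

Each check covers one case. Check (a) protects a drifting loop when the sketch keeps the whole ratio. Check (c) protects it when few blocks deviate along the mean edit. There we condition on the edits and use only the randomness of the sketch. The resulting volume is controlled by products over distinct blocks, so two moments suffice for the constant $e$. Check (b) covers the remaining case. It loses a factor exponential in $m$, which the rarity of that case repays.

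## 4 CONCLUSION

We have determined the delay that a fixed linear sketch imposes on the detection of settling. The result is exact in order at a fixed dimension and exact in its leading constant at a growing one.

The cost comes from keeping one sketch for the whole loop. A single Gaussian coordinate, redrawn at fixed intervals, already gives a delay of $O(\log(1/\alpha))$ (Appendix B.4).

The results have three limitations. They are worst-case, and the lower bounds use loops that are settled from the start, with real-valued edits where a Gaussian construction is needed. The upper bounds require the independence in Assumption 2. Finally, Algorithm 1 is not designed for computational efficiency or for budgets of a few dozen rounds.

## A EXTENDED RELATED WORK

**Quickest change detection.** From Lorden (1971) to the nonparametric results of Ram & Ramdas (2026), the optimal delay is a logarithm divided by a Kullback–Leibler divergence. The second term of (1) has that form, and its constant reflects the extremal role of two-point laws under mean and variance constraints (Nishiyama, 2020). Our contribution is the first term, together with the fact that the larger of the two is attainable. Cao et al. (2015) approximate the run length and the delay of a likelihood-ratio rule on sketches of Gaussian data with identity covariance. They also consider time-varying projections.

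**Random projections.** Lopes et al. (2011, Proposition 1) show that the whitened ratio is at least of order $mr$ with probability tending to one, under a spherical prior on the mean and conditions on the covariance. Theorem 4 gives the lower tail for every mean and covariance. Needell et al. (2022) study when a Gaussian sketch reveals a negative eigenvalue, and Lemma B.2.1 is a small-probability statement of that kind. Polynomial errors caused by a random gain that is drawn once are familiar as outage in fading channels (Zheng & Tse, 2003).

**Robust tests.** Check (c) is a trimmed form of Hotelling's statistic, whose representation by random signs is due to Eaton & Efron (1970). Examining block means in all directions follows the median-of-means approach of Lugosi & Mendelson (2019).

## B PROOFS OF THE RESULTS IN THE MAIN TEXT

### B.1 The Lower Bounds of Theorems 1 and 2

Fix a distribution of sketches and a detector with rate $\alpha$ and delay $D<\infty$. Every round of the loops below is accepted, so the decisions carry no information. We use two facts repeatedly. Any mixture $\mathbb P$ of drifting loops has $\mathbb P(N\le n)\le\alpha n$. Any loop $\mathbb Q$ that settles after round $0$ has $\mathbb Q(N>n)\le D/(n+1)$, by Markov's inequality.

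**Lemma B.1.1** (edits that cancel by chance)**.** *$D_\infty(\alpha)\ge(2-o(1))L/\log(1+r)$.*

*Proof.* Let $\mathbb Q$ have edits $\pm\mathbf e_1$ with fair signs. Let $\mathbb P_\pm$ give the positive sign probability $(1\pm q)/2$, where $q^2=r/(1+r)$. Both $\mathbb P_\pm$ are drifting.

Over $n$ rounds, the product of their likelihood ratios against $\mathbb Q$ is $(1-q^2)^n$ on every path. The average of the two ratios is therefore at least $(1+r)^{-n/2}$.

Take $n=\lceil(1+\varepsilon)D\rceil$ with $\varepsilon\in(0,1)$, so that $\mathbb Q(N\le n)\ge\varepsilon/2$. Then $\alpha n\ge(\varepsilon/2)(1+r)^{-n/2}$. Take logarithms, let $\alpha\to0$, and then let $\varepsilon\to0$. □

**Lemma B.1.2** (a direction that the sketch hides)**.** *Let $J$ be a set of $d>s$ names, and let $E$ be the event that $S$ has rank at most $s$ on $\mathbb R^J$. Let $\mathbb Q$ have i.i.d. edits $\mathcal N(0,I_J/(rd))$. For $\mu$ uniform on the unit sphere of $\mathbb R^J$, put $\theta=\sqrt{rd}\,(\mu_1,\dots,\mu_s)$ and*

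$$\Psi_d(x)=\mathbb E\exp\big(\langle\theta,x\rangle-n\|\theta\|^2/2\big).$$

*There is a vector $T$, with law $\mathcal N(0,nI_s)$ under $\mathbb Q$ given $E$, such that*

$$\alpha n\ge\mathbb E_{\mathbb Q}\big[\Psi_d(T)\,\mathbf 1_E\,\mathbf 1\{N\le n\}\big].$$

*Proof.* Let $\mathbb P$ draw $\mu$ once, independently of $S$, and add it to every edit of $\mathbb Q$. This is a mixture of drifting loops.

Condition on a value of $S$ in $E$. By Gram–Schmidt, choose an $s\times d$ matrix $O$ with orthonormal rows whose row space contains that of $S$ on $\mathbb R^J$. The updates are then functions of $Z_t=\sqrt{rd}\,Oa_t$.

Under $\mathbb Q$, the $Z_t$ are i.i.d. $\mathcal N(0,I_s)$. Under $\mathbb P$, they are all shifted by $\sqrt{rd}\,O\mu$, which has the law of $\theta$ by rotation invariance. The likelihood ratio of $Z_1,\dots,Z_n$ is thus $\Psi_d(T)$ with $T=\sum_{t\le n}Z_t$. Change measure on $\{N\le n\}$ and average over $S$. □

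**The lower bound of Theorem 1(i).** Assign to each name a set of $s$ coordinates that contains the support of its column. Among $M=(s+1)\binom ms+1$ names, some $s+2$ receive the same set, whatever $S$ is. Hence some fixed $J$ of size $d=s+2$ has $\mathbb Q(E)\ge c:=1/\binom M{s+2}$. With $n=\lceil\max\{2D/c,1/r\}\rceil$, we get $\mathbb Q(E,\,N\le n)\ge c/2$.

The first $s$ coordinates of a uniform unit vector in $\mathbb R^{s+2}$ are uniform in the unit ball. So $\|\theta\|^2\le(s+2)/n$ with probability $(nr)^{-s/2}$. By the symmetry of $\theta$,

$$\Psi_d(x)=\mathbb E\big[\cosh\langle\theta,x\rangle\,e^{-n\|\theta\|^2/2}\big]\ge e^{-(s+2)/2}(nr)^{-s/2}.$$

Lemma B.1.2 gives $\alpha n\ge(c/2)e^{-(s+2)/2}(nr)^{-s/2}$. Therefore $n$, and with it $D$, is $\Omega(\alpha^{-2/(s+2)})$. □

**Theorem 1(ii).** Let $\mathbb Q$ have all edits zero, and let $n=\lfloor2D\rfloor$, so that $\mathbb Q(N\le n)\ge1/2$. Let $\mathbb P$ draw two distinct names $\omega,\omega'$ uniformly from $d$ names and make the edit $\mathbf e_\omega-\mathbf e_{\omega'}$ in every round.

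The columns of $S$ take at most $2m$ values. For every $S$, the two columns therefore agree with probability at least $(d/(2m)-1)/(d-1)$. When they agree, the observations equal those under $\mathbb Q$. Letting $d\to\infty$ gives $2\alpha D\ge\alpha n\ge1/(4m)$. □

**The lower bound of Theorem 2.** Since $D_m\ge D_\infty$, Lemma B.1.1 gives the second term of (1) and shows that $D\to\infty$. Fix $\varepsilon\in(0,1/2)$ and let $n=\lceil(1+\varepsilon)D\rceil$. For small $\alpha$ we have $nr/(1+nr)\ge1-\varepsilon$.

Apply Lemma B.1.2 with $s=m$, so that $E$ always holds. Let $d\to\infty$ with $\alpha$, $m$ and $n$ fixed. Then $\theta$ tends in law to $\mathcal N(0,rI_m)$, and the integrand of $\Psi_d(x)$ is bounded and continuous in $\theta$. Hence, for every $x$,

$$\Psi_d(x)\to(1+nr)^{-m/2}\exp\Big(\frac{r\|x\|^2}{2(1+nr)}\Big).$$

When $\|x\|^2\ge(1-\varepsilon)mn$, this limit exceeds $z:=(1+nr)^{-m/2}e^{(1-2\varepsilon)m/2}$. The law of $T$ does not depend on $d$, so

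$$\limsup_{d\to\infty}\mathbb Q(\Psi_d(T)<z)\le\mathbb P\big(\chi^2_m<(1-\varepsilon)m\big).$$

The right side is at most $\varepsilon/4$ for large $m$, while $\mathbb Q(N\le n)\ge\varepsilon/2$ for every $d$. Thus $\alpha n\ge\varepsilon z/4$. Using $n\le(1+nr)/r$ and rearranging,

$$1+nr\ge(\varepsilon r/4)^{2/(m+2)}\,e^{(1-2\varepsilon)m/(m+2)}\,\alpha^{-2/(m+2)}=(1+o(1))\,e^{1-2\varepsilon}\alpha^{-2/(m+2)}.$$

Since $1+nr=(1+o(1))(1+\varepsilon)rD$, letting $\varepsilon\to0$ gives the first term. □

### B.2 Proof of Theorem 4

From here on, $S$ is the Gaussian sketch. The whitened ratio and all three checks are invariant under scaling, so we take $\|\mu\|=1$ for every drifting loop. Its covariance $\Sigma$ then has trace at most $1/r$.

**Lemma B.2.1** (a negative eigenvalue is rarely missed)**.** *Let $F$ be a symmetric matrix with a unit eigenvector $v$ of eigenvalue $-\lambda<0$, and let $\Pi$ project onto $v^\perp$. Suppose that $\Pi F\Pi\preceq\lambda\sum_iz_iz_i^\top$ for finitely many $z_i\in v^\perp$. Then*

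$$\mathbb P(SFS^\top\succeq0)\le c_m\Big(m!\sum_{|U|=m}\prod_{i\in U}\|z_i\|^2\Big)^{1/2}\le c_m\Big(\sum_i\|z_i\|^2\Big)^{m/2}.$$

*Proof.* Let $g=Sv$ and $W=\sum_i(Sz_i)(Sz_i)^\top$. The vector $g$ is standard Gaussian, and it is independent of $W$ because every $z_i$ is orthogonal to $v$. Since $F=\Pi F\Pi-\lambda vv^\top$, the event implies $gg^\top\preceq W$.

That inequality places $g$ in the image of the unit ball under $W^{1/2}$, which has volume $\pi^{m/2}\sqrt{\det W}/\Gamma(m/2+1)$. The density of $g$ is at most $(2\pi)^{-m/2}$. The probability is therefore at most $c_m\mathbb E\sqrt{\det W}\le c_m(\mathbb E\det W)^{1/2}$.

Let $Z_U$ have columns $z_i$ for $i\in U$. The Cauchy–Binet formula gives $\det W=\sum_{|U|=m}\det(SZ_U)^2$. The rows of $SZ_U$ are i.i.d. $\mathcal N(0,Z_U^\top Z_U)$, so

$$\mathbb E\det(SZ_U)^2=m!\det(Z_U^\top Z_U)\le m!\prod_{i\in U}\|z_i\|^2$$

by Hadamard's inequality. This proves the first bound. The second follows by expanding $(\sum_i\|z_i\|^2)^m$. □

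**Proof of Theorem 4.** Let $0<x<1$ and $F=xr\Sigma-\mu\mu^\top$. Then $\rho(S)\le xr$ exactly when $SFS^\top\succeq0$.

The trace of $F$ is at most $x-1<0$, and its quadratic form is non-negative on $\mu^\perp$. So $F$ has exactly one negative eigenvalue $-\lambda$, and $\lambda\le1$ because $F\succeq-\mu\mu^\top$. The other eigenvalues sum to

$$\operatorname{tr}F+\lambda\le x-1+\lambda\le\lambda x,$$

where the last step is $(1-\lambda)(1-x)\ge0$.

The spectral decomposition thus gives $\Pi F\Pi=\lambda\sum_iz_iz_i^\top$ with $z_i\in v^\perp$ and $\sum_i\|z_i\|^2\le x$. Lemma B.2.1 yields $\mathbb P(\rho(S)\le xr)\le c_mx^{m/2}$. The case $x=1$ follows by letting $x$ increase to $1$. □

### B.3 Proof of Theorem 5

The proof uses four lemmas.

**Lemma B.3.1** (symmetric vectors pass the checks)**.** *There is an absolute constant $K$ such that any independent symmetric $y_1,\dots,y_k\in\mathbb R^m$ satisfy the following.*

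*(i) They fail to be $h$-balanced with probability at most $K\sqrt{km}/h$.*

*(ii) For a fixed set $I$ and $\varepsilon\le1$, the inequality in check (c) fails for some $w$ with probability at most $e^{-\varepsilon^2m/8}$.*

*Proof.* Write $y_i=\sigma_iy_i'$ with independent fair signs $\sigma_i$, and condition on the $y_i'$.

For (i), the difference of counts is

$$\sum_i\sigma_i\big(\mathbf 1\{\langle w,y'_i\rangle>x\}-\mathbf 1\{\langle -w,y'_i\rangle>x\}\big).$$

For any class of sets $H$ of VC dimension $v\ge1$, Dudley's bound states that $\mathbb E\sup_H|\sum_i\sigma_i\mathbf 1\{y_i'\in H\}|\le K_0\sqrt{vk}$ with an absolute constant $K_0$ (Vershynin, 2018, Section 8.3). Half-spaces have $v=m+1$. Markov's inequality gives (i) with $K=3K_0$.

For (ii), let $P$ project $\mathbb R^I$ onto the subspace $\{(\langle w,y_i'\rangle)_{i\in I}:w\in\mathbb R^m\}$, whose dimension is at most $m$. The inequality fails for some $w$ exactly when $\|P\sigma\|^2>(1+\varepsilon)m$. For $0<t<1$ and a standard Gaussian vector $g$, the bound $\cosh x\le e^{x^2/2}$ gives

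$$\mathbb Ee^{t\|P\sigma\|^2/2}=\mathbb Ee^{\sqrt t\langle Pg,\sigma\rangle}\le\mathbb Ee^{t\|Pg\|^2/2}\le(1-t)^{-m/2}.$$

With $t=\varepsilon/(1+\varepsilon)$, Markov's inequality bounds the failure probability by $((1+\varepsilon)e^{-\varepsilon})^{m/2}\le e^{-\varepsilon^2m/8}$. □

**Lemma B.3.2** (vectors with a direction are rarely balanced)**.** *Let $y_1,\dots,y_k$ be i.i.d. with whitened ratio at least $\rho$, and let $h<k/2$. They are $h$-balanced with probability at most $6^h(1+\rho)^{h-k/2}$.*

*Proof.* By continuity in $\rho$, we may assume that $0<\rho<\infty$ and that, for some $w$, the variables $X_i=\langle w,y_i\rangle$ have mean $1$ and variance at most $1/\rho$. Put

$$\xi=1+\frac1\rho,\qquad\zeta=\frac{\sqrt{1+\rho}}\rho,\qquad q(x)=(x-\xi)^2+\zeta^2,\qquad f(x)=\frac12\log\frac{q(-x)}{q(x)}.$$

Since $q(x)q(-x)=(x^2-\xi^2+\zeta^2)^2+4\xi^2\zeta^2$, we have $e^{-f(x)}\le q(x)/(2\xi\zeta)$. Also $\mathbb Eq(X_i)\le\rho^{-2}+\rho^{-1}+\zeta^2=2\zeta^2$. Hence

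$$\mathbb Ee^{-f(X_i)}\le\zeta/\xi=(1+\rho)^{-1/2}.$$

The function $f(x)=\operatorname{artanh}\big(2\xi x/(x^2+\xi^2+\zeta^2)\big)$ is odd. On $[0,\infty)$ it rises from $0$ to $M=\operatorname{arsinh}\sqrt{1+\rho}$ and then decreases to $0$. For balanced vectors, therefore,

$$\sum_if(X_i)=\int_0^\infty f'(x)\big(\#\{X_i>x\}-\#\{X_i<-x\}\big)\,dx\le2Mh.$$

By Markov's inequality applied to $e^{-\sum_i f(X_i)}$, this has probability at most $e^{2Mh}(1+\rho)^{-k/2}$. Finally, $e^{2M}=(\sqrt{1+\rho}+\sqrt{2+\rho})^2\le6(1+\rho)$. □

**Lemma B.3.3** (check (b) on sketches that lose ratio)**.** *Let $k\ge8m$. For a drifting loop, let $\beta(S)$ be the probability, given $S$, that check (b) passes on $k$ blocks of length $b$. Then*

$$\mathbb E\big[\sqrt{\beta(S)}\,\mathbf 1\{\rho(S)<r\}\big]\le2\cdot6^{k/8}\Big(\frac e{mbr}\Big)^{m/2}.$$

*Proof.* Given $S$, the block means are i.i.d. with whitened ratio $b\rho(S)$. Lemma B.3.2 gives $\sqrt{\beta(S)}\le6^{k/8}(1+b\rho(S))^{-m}$.

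Theorem 4 implies $\mathbb P(\rho(S)<\min\{r,t\})\le c_m(t/r)^{m/2}$ for every $t>0$. The inequality $(1+b\rho(S))^{-m}>x$ forces $\rho(S)<x^{-1/m}/b$. Therefore

$$\mathbb E\big[(1+b\rho(S))^{-m}\mathbf 1\{\rho(S)<r\}\big]\le\int_0^1c_m(br)^{-m/2}x^{-1/2}\,dx=2c_m(br)^{-m/2}.$$

The claim follows from $c_m\le(e/m)^{m/2}$. □

**Lemma B.3.4** (from a window to a detector)**.** *Suppose that a test on $n$ updates passes with probability at most $p$ on every drifting loop. Suppose that, for every value of $S$, it passes with probability at least $1-\varepsilon$ on independent symmetric edits. Run it on the last $n$ updates at every multiple of $\ell$ from round $n$ on, and stop at the first pass. This detector has false-stop rate $p/\ell$ and delay at most $(n+\ell)/(1-\varepsilon)$.*

*Proof.* At most $t/\ell$ tests occur by round $t$, so a union bound gives the rate. For the delay, cut the rounds after $\nu$ into stretches of length $n+\ell$. Each stretch contains a whole tested window. Given $S$, these windows pass independently, each with probability at least $1-\varepsilon$. □

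**The constants.** Choose an integer $B\ge\max\{8,\ 3/\varepsilon,\ (12K/\varepsilon)^2\}$. Then choose $\delta\in(0,1)$ with $\delta\log(eB/\delta)\le\varepsilon^2/16$. By Lemma B.3.4 with $\ell=\lceil\varepsilon n\rceil$, it suffices to analyze one window.

**A settled window.** The updates are independent and symmetric given $S$, and so are the block means. By Lemma B.3.1(i), check (a) fails with probability at most $K/(\varepsilon\sqrt{Bb})$, and check (b) with probability at most $4K/\sqrt B$.

Check (c) involves at most $\sum_{j\le\delta m}\binom kj\le(eB/\delta)^{\delta m}$ sets $I$. By Lemma B.3.1(ii), it fails with probability at most $e^{-\varepsilon^2m/16}$. For large $m_0$ and $b_0$, each of the three bounds is at most $\varepsilon/3$.

**A drifting window.** Let $\bar a_i$ be the mean edit of block $i$, so that $y_i=S\bar a_i$ and $\mathbb E\|\bar a_i-\mu\|^2\le1/(br)$. Call the block *bad* if $|\langle\bar a_i,\mu\rangle-1|>\varepsilon$. Let $G$ be the event that at most $\delta m$ blocks are bad, which is independent of $S$. A window that passes all three checks falls in one of three cases.

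*Case 1: $\rho(S)\ge r$ and (a) passes.* By Lemma B.3.2, this has probability at most $(6+6r)^{\varepsilon n}(1+r)^{-n/2}$.

*Case 2: $\rho(S)<r$, $G$ fails, and (b) passes.* By Chebyshev's inequality, a block is bad with probability at most $p=1/(\varepsilon^2br)$, which is below $1$ for large $b_0$. The blocks are independent, so $\mathbb P(G^c)\le2^kp^{\delta m}$.

Given $S$, the probability that $G$ fails and (b) passes is at most $\sqrt{\beta(S)\,\mathbb P(G^c)}$. Using Lemma B.3.3 with $k=Bm$ and $mb=n/B$, this case has probability at most

$$2\Big(2^B\,6^{B/4}\,B\,p^\delta\cdot\frac e{nr}\Big)^{m/2}.$$

For large $b_0$, this is at most $2(e/(nr))^{m/2}$.

*Case 3: $G$ holds and (c) passes.* Condition on edits in $G$. Let $I$ be the set of blocks that are not bad, and put $k'=|I|$, $h=(1+\varepsilon)m$ and $\bar a=\sum_{i\in I}\bar a_i/k'$. Then

$$k'-h\ge(B-3)m\ge\max\{h,\ (1-\varepsilon)k\}.\tag{3}$$

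Check (c) for this $I$ says that $S\big(h\sum_{i\in I}\bar a_i\bar a_i^\top-k'^2\bar a\bar a^\top\big)S^\top\succeq0$. The scatter about the sample mean is at most the scatter about $\mu$, so

$$\sum_{i\in I}\bar a_i\bar a_i^\top\preceq\sum_{i\in I}(\bar a_i-\mu)(\bar a_i-\mu)^\top+k'\bar a\bar a^\top.$$

Consequently $SFS^\top\succeq0$, where

$$F=\gamma\sum_{i\in I}(\bar a_i-\mu)(\bar a_i-\mu)^\top-\bar a\bar a^\top,\qquad\gamma=\frac h{k'(k'-h)}.$$

By (3), $\gamma k'\le1$ and $\gamma\le(1+\varepsilon)m/((1-\varepsilon)^2k^2)$. No block of $I$ is bad, so

$$\mu^\top F\mu\le\gamma k'\varepsilon^2-(1-\varepsilon)^2\le-(1-2\varepsilon).$$

The least eigenvalue $-\lambda$ of $F$ thus has $\lambda\ge1-2\varepsilon$, and $\gamma/\lambda\le\vartheta m/k^2$.

The matrix $F$ depends only on the edits. Lemma B.2.1 therefore applies with $z_i=\sqrt{\gamma/\lambda}\,\Pi(\bar a_i-\mu)$ for $i\in I$. It bounds the conditional probability that (c) passes by

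$$c_m\Big(\frac{\vartheta m}{k^2}\Big)^{m/2}\Big(m!\sum_{U\subseteq\{1,\dots,k\},\,|U|=m}\ \prod_{i\in U}\|\bar a_i-\mu\|^2\Big)^{1/2}.$$

Here we have enlarged the sum to all blocks, so it no longer depends on $I$. Each product is over distinct, independent blocks. The expression inside the last square root therefore has mean at most $k^m(br)^{-m}$. By Jensen's inequality and $n=kb$, this case has probability at most

$$c_m\Big(\frac{\vartheta m}{nr}\Big)^{m/2}\le\Big(\frac{\vartheta e}{nr}\Big)^{m/2}.$$

Adding the three cases and applying Lemma B.3.4 gives (2) and the delay bound. □

### B.4 The Upper Bounds of Theorems 1 and 2, and Corollary 3

**Theorem 1(i).** Use a Gaussian sketch on $s$ coordinates and leave the others zero. Run check (b) alone, with a fixed number $k\ge\max\{8,256K^2\}\,s$ of blocks.

A settled window passes with probability at least $3/4$, by Lemma B.3.1(i). For a drifting window, use Lemma B.3.3 when $\rho(S)<r$ and Lemma B.3.2 otherwise. The window passes with probability at most

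$$2\cdot6^{k/8}\big(e/(sbr)\big)^{s/2}+6^{k/4}(1+br)^{-2s}=O(n^{-s/2}).$$

Lemma B.3.4 with $\ell=n$ gives rate $O(n^{-(s+2)/2})$ and delay at most $8n/3$. A window of length $n=O(\alpha^{-2/(s+2)})$ therefore suffices. □

**Theorem 2.** Let $D^\circ$ be the maximum in (1), and let $m^*=\lceil3L/\log L\rceil$. For every dimension $m\ge m^*$, the first term is at most $(e/r)L^{2/3}$, so $D^\circ$ equals the second term for small $\alpha$. By discarding coordinates, we may thus assume $m\le m^*$. Then $m\to\infty$ and $m=o(D^\circ)$.

Fix $\eta>0$. Choose $\varepsilon<\min\{\eta,1/4\}$ so small that

$$\vartheta<1+\eta\qquad\text{and}\qquad(1+\eta)\Big(1-\frac{2\varepsilon\log(6+6r)}{\log(1+r)}\Big)\ge1.$$

Let $n$ be the least multiple of $Bm$ that is at least $(1+\eta)D^\circ$. Then $n=(1+\eta+o(1))D^\circ$ and $b\to\infty$, so Theorem 5 applies.

Since $n\ge2(1+\eta)L/\log(1+r)$, the first term of (2) is at most $\alpha/(\varepsilon n)=o(\alpha)$. Since $n\ge(1+\eta)(e/r)\alpha^{-2/(m+2)}$, the second term is

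$$\frac{3r}{\varepsilon\vartheta e}\Big(\frac{\vartheta e}{nr}\Big)^{(m+2)/2}\le\frac{3r}{\varepsilon\vartheta e}\Big(\frac\vartheta{1+\eta}\Big)^{(m+2)/2}\alpha=o(\alpha).$$

Algorithm 1 thus has false-stop rate $\alpha$ for all small $\alpha$. Its delay is at most $(1+\eta+o(1))\frac{1+\varepsilon}{1-\varepsilon}D^\circ$. Let $\eta\to0$. □

**Corollary 3.** If $m\ge(2+\varepsilon)L/\log L$, the first term of (1) is $o(L)$. Theorem 2, Lemma B.1.1 and $D_\infty\le D_m$ then give the first claim.

For the second claim, $D_m$ is non-increasing in $m$, so it suffices to take $m=\lfloor(2-\varepsilon)L/\log L\rfloor$. The first term of (1) is then $L^{2/(2-\varepsilon)+o(1)}$, and $2/(2-\varepsilon)>1+\varepsilon/2$. □

**A sketch that is redrawn.** Take the test from the proof of Theorem 1(i) with $s=1$. Choose a constant $n$ so large that a drifting window passes with probability at most $1/4$. Draw a fresh Gaussian row for each successive window, so that the outcomes are independent.

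Stop once at least half of the last $j=\lceil8L\rceil$ windows have passed. By Hoeffding's inequality, a given group of $j$ windows triggers the stop with probability at most $e^{-j/8}\le\alpha$ on a drifting loop. A group that lies after settling triggers it with probability at least $1-\alpha$. The false-stop rate is therefore at most $\alpha$, and the delay is $O(jn)=O(L)$. □
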